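\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\def\qed{\hfill$\square$\medskip}

\begin{document}

\title{A note on Talagrand's kernel inequality\\ for determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Talagrand's distance $m(A,x)$, in the weakened form used by Panchenko, makes sense for any random subset of a finite set. We prove that its exponential inequality holds for every determinantal measure with a Hermitian kernel, with the constant $2.2$ in place of Panchenko's $1.12$ for product measures. The same argument shows that arbitrary functionals of such a process obey the Poincar\'e and Bennett inequalities of a Poisson process with twice the intensity. The factor two is optimal.
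\end{abstract}

\section{Introduction and the main lemma}

The starting point of this note is a change of definition in Section 1 of Panchenko's paper \cite{Pa}. There the distance $m(A,x)$ of Talagrand \cite[Section 4]{Ta} is replaced by a weaker one. It depends on a measure $\nu$ only through the intensity of the points that belong to a $\nu$-random sample but not to $x$. Such a definition needs no coordinates. One can therefore ask whether the inequality for $m(A,x)$ survives when the points of the sample repel each other, the reference measure being simply the intensity of the sample. We show that it does for all Hermitian determinantal measures, for example for the uniform spanning tree of any finite connected graph. In Section 3 the same method gives concentration for functionals that need not be convex or monotone.

Let $E$ be a finite set and let $K$ be a Hermitian matrix indexed by $E$, with $0\leq K\leq 1$. The determinantal measure $P$ with kernel $K$ is the law of a random subset $x\subseteq E$ such that
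$$
P(z\subseteq x)=\det (K_{ij})_{i,j\in z}\quad\mbox{for all } z\subseteq E.
$$
The symbols $\Ex$ and $\Var$ refer to $P$, and $\nu F$ stands for $\int F\,d\nu$. We assume that all $p_i:=K_{ii}$ are positive. The intensity $\mu$ is the measure on $E$ with atoms $p_i$. Given $x\subseteq E$ and a probability measure $\nu$ on $2^E$, put
$$
d(i):=\frac{\nu\{y : i\in y\setminus x\}}{p_i}.
$$
For $v\geq 0$, let
\begin{equation}
\psi(v):=\max_{0\leq u\leq 1}(uv-u^2),
\label{psi}
\end{equation}
which equals $v^2/4$ for $v\leq 2$ and $v-1$ for $v\geq 2$. For $A\subseteq 2^E$, set
$$
m(\nu,x):=\int\psi(d)\,d\mu,\qquad
m(A,x):=\inf\bigl\{m(\nu,x):\nu(A)=1\bigr\}.
$$

\begin{theorem}
If $L\geq 2.2$ then, for every kernel $K$ as above and every $A\subseteq 2^E$ with $P(A)>0$,
\begin{equation}
\int\exp\frac{1}{L}m(A,x)\,dP(x)\leq\frac{1}{P(A)}.
\label{main}
\end{equation}
\end{theorem}

Product measures are a special case. If $q$ is a probability measure on a finite set $\Omega$, take $E=\{1,\ldots,n\}\times\Omega$ and let $K$ consist of $n$ diagonal blocks $(\sqrt{q_aq_b})_{a,b\in\Omega}$. Then $P$ is $q^n$ and $m(A,x)$ is the distance of \cite{Pa}, where (\ref{main}) is proved with $L=1.12$. Sharper cost functions for product measures were found by Samson \cite{Sa}. Transport inequalities for Poisson and mixed binomial processes, which are built from independent samples, appear in \cite{GHP}.

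For a general $K$, conditioning on some sites can make the probability of another site $i$ much larger than $p_i$. An induction on coordinates would produce these conditional probabilities and not $\mu$. We replace the kernel lemma of \cite{Ta,Pa} by a lemma that moves the whole configuration at once. For $F\colon 2^E\to\Reals$, write
$$
D_iF(x):=F(x\cup\{i\})-F(x),\qquad
\Gamma F(x):=\sum_{i\in E}p_i\bigl(D_iF(x)\bigr)^2 .
$$
The notation $DF\leq b$ means that $D_iF(x)\leq b$ for all $i$ and $x$.

\begin{lemma}
Let $G\colon 2^E\to\Reals$ satisfy $\Ex G^2=1$, and put $I:=\Ex\,\Gamma G$. Then
\begin{equation}
\Var\, G\leq 2I.
\label{var}
\end{equation}
Moreover, there is a smooth curve $(\nu_t)_{0\leq t<1}$ of probability measures on $2^E$, starting at $\nu_0=G^2P$, such that for every $F\colon 2^E\to\Reals$,
\begin{equation}
\Bigl|\frac{d}{dt}\nu_tF\Bigr|\leq 4\sqrt{I\,\nu_t\Gamma F},
\label{speed}
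\end{equation}
and, if $DF\leq b$ with $b\geq 0$,
\begin{equation}
\limsup_{t\to 1}\nu_tF\leq \Ex F+2bI.
\label{end}
\end{equation}
\end{lemma}

\noindent
{\it Remark.} The example following Theorem 2 shows that the constants in (\ref{var}) and (\ref{speed}) cannot be lowered. The proof uses the description of $P$ by exterior algebra, as in Lyons \cite{Ly1,Ly2}. The curve comes from a Lindblad semigroup \cite{Li} of fermionic Ornstein--Uhlenbeck type (see \cite{CM}). The step that brings in the unconditional probabilities $p_i$ is (\ref{J}) below.

\medskip
\noindent
{\it Proof.} We may assume that $K$ is a projection. Indeed,
$$
\begin{pmatrix} K&\sqrt{K(1-K)}\\ \sqrt{K(1-K)}&1-K\end{pmatrix}
$$
is a projection indexed by two copies of $E$, and the image of its determinantal measure under $x\mapsto x\cap E$ is $P$. New sites with zero diagonal entry have zero rows and can be deleted. Replacing $F(x)$ by $F(x\cap E)$ preserves $\Gamma F$ and the condition $DF\leq b$, so the image of a curve constructed on the larger set has the required properties.

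Let, then, $K$ be the projection onto a subspace $H\subseteq\Complex^E$ of dimension $r$. Inner products are linear in the second variable. Choose an orthonormal basis $(v_k)$ of $\Complex^E$ whose first $r$ vectors span $H$. The exterior algebra of $\Complex^E$ has an orthonormal basis indexed by the subsets $x\subseteq E$, formed by the wedge products of the standard vectors $e_i$, $i\in x$. We regard functions on $2^E$ as diagonal operators in this basis. The vector $\omega_H:=v_1\wedge\cdots\wedge v_r$ represents $P$, in the sense that
$$
\Ex F=\la\omega_H,F\omega_H\ra
$$
(see \cite[Section 2.2]{Ly2}). We will write $\Ex_H$ when the subspace varies.

To control the end of the curve we need the following fact. For decomposable $\Theta$ it is the domination theorem of Lyons \cite{Ly1}. The choice of the site in its proof is the device of Feder and Mihail \cite{FM}.

\medskip
\noindent
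{\bf Statement.} {\it Let $H$ be any subspace of $\Complex^E$, and let $\Theta$ be an element of the exterior algebra such that $v\wedge\Theta=0$ for all $v\in H$. Then, for every increasing function $F$,}
$$
\la\Theta,F\Theta\ra\geq\|\Theta\|^2\,\Ex_HF.
$$

\noindent
{\it Proof.} We use induction on $|E|$, allowing $p_i=0$, and assume $\|\Theta\|=1$. Suppose first that all $p_i$ are $0$ or $1$, which covers the case of empty $E$. Then $P$ is concentrated on one set $x_0$, and $H$ is spanned by $e_i$, $i\in x_0$. The hypothesis says that $\Theta$ is supported on supersets of $x_0$, and the claim follows.

Otherwise, since $|x|$ is constant under $P$, the covariances of $F$ with the indicators of the events $\{i\in x\}$ add up to zero. Hence there is a site $i$ with $0<p_i<1$ and
$$
a_1:=\Ex_H(F\mid i\in x)\geq a_0:=\Ex_H(F\mid i\notin x).
$$
Write $Ke_i/\sqrt{p_i}=\alpha e_i+\beta w$, where $\alpha=\sqrt{p_i}$, $\beta=\sqrt{1-p_i}$ and $w$ is a unit vector orthogonal to $e_i$. The space $H_1:=H\cap e_i^\perp$ is the orthogonal complement of $Ke_i$ in $H$, so it is orthogonal to $w$. Let $H_0:=H_1\oplus\Complex w$. With a suitable choice of phases,
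$$
\omega_H=\alpha\, e_i\wedge\omega_{H_1}+\beta\,\omega_{H_0}.
$$
Thus $a_1=\Ex_{H_1}F(\,\cdot\,\cup\{i\})$ and $a_0=\Ex_{H_0}F$, both on the ground set $E\setminus\{i\}$.

Decompose $\Theta=e_i\wedge\Theta_1+\Theta_0$, where $\Theta_0$ and $\Theta_1$ do not involve $e_i$. The hypothesis for $v\in H_1$ gives $v\wedge\Theta_1=v\wedge\Theta_0=0$. For $v=\alpha e_i+\beta w$ it gives
$$
w\wedge\Theta_0=0,\qquad \alpha\Theta_0=\beta\, w\wedge\Theta_1 .
$$
So the induction hypothesis applies to $(H_1,\Theta_1)$ and to $(H_0,\Theta_0)$. Also $\alpha\|\Theta_0\|\leq\beta\|\Theta_1\|$, that is, $\|\Theta_1\|^2\geq p_i$. Since $a_1\geq a_0$,
$$
\la\Theta,F\Theta\ra\geq a_1\|\Theta_1\|^2+a_0\|\Theta_0\|^2
\geq p_ia_1+(1-p_i)a_0=\Ex_HF.
$$
\qed

We continue with Lemma 1. The operators $c(v)\Phi:=v\wedge\Phi$ satisfy the anticommutation relations
\begin{equation}
c(u)c(v)+c(v)c(u)=0,\qquad c(u)^*c(v)+c(v)c(u)^*=\la u,v\ra .
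\label{car}
\end{equation}
Put
$$
c_i:=c(e_i),\qquad h_i:=c(Ke_i),\qquad g_i:=c((1-K)e_i),
$$
so that $c_i=h_i+g_i$. By (\ref{car}), $h_i^2=0$ and $h_i^*h_j+h_jh_i^*=K_{ij}$, while $h_j$ and $h_j^*$ anticommute with $g_i$ and $g_i^*$. In particular, $0\leq h_i^*h_i\leq p_i$, and $g_ig_i^*$ commutes with all $h_j$ and $h_j^*$. Since $K^2=K=K^*$,
\begin{equation}
h_j=\sum_iK_{ij}c_i,\qquad \sum_jK_{ij}h_j^*=h_i^*.
\label{repr}
\end{equation}
Consider the operators
$$
N:=\sum_ih_i^*h_i=\sum_{k\leq r}c(v_k)^*c(v_k),\qquad
N':=\sum_ig_ig_i^*=\sum_{k>r}c(v_k)c(v_k)^*.
$$
They are diagonal in the basis of wedge products of the $v_k$. The first counts the missing factors with $k\leq r$, and the second counts the factors present with $k>r$. Therefore
\begin{equation}
|x|=r-N+N'.
\label{number}
\end{equation}
The third operator that we need is
$$
J:=\sum_i\frac{1}{p_i}\,h_i^*c_ic_i^*h_i .
$$
Expand $c_ic_i^*=(h_i+g_i)(h_i^*+g_i^*)$. The two mixed terms contribute nothing because $h_i^2=0$, and $h_i^*h_ih_i^*h_i=p_ih_i^*h_i$. Hence
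\begin{equation}
J=N+\sum_i\frac{h_i^*h_i}{p_i}\,g_ig_i^*\leq N+N',
\end{equation}
because the two factors in each summand commute and $h_i^*h_i\leq p_i$. On vectors of degree $r$ we have $N=N'$ by (\ref{number}), and so
\begin{equation}
\la\Phi,J\Phi\ra\leq 2\la\Phi,N\Phi\ra\quad\mbox{for $\Phi$ of degree $r$.}
\label{J}
\end{equation}

A function $F$ satisfies $[F,c_i]=c_iD_iF$, where $[S,T]=ST-TS$. By (\ref{repr}),
$$
\sum_jh_j^*[F,h_j]=\sum_ih_i^*[F,c_i]=\sum_ih_i^*c_iD_iF.
$$
The Cauchy--Schwarz inequality now gives, for any vectors $\Phi,\Phi'$,
\begin{equation}
\begin{split}
\Bigl|\Bigl\la\Phi,\sum_jh_j^*[F,h_j]\Phi'\Bigr\ra\Bigr|
&\leq\sum_i\|c_i^*h_i\Phi\|\,\|(D_iF)\Phi'\|\\
&\leq\la\Phi,J\Phi\ra^{1/2}\la\Phi',(\Gamma F)\Phi'\ra^{1/2}.
\end{split}
\label{cs}
\end{equation}
From now on let $\Phi:=G\omega_H$, a unit vector of degree $r$. Since $h_j\omega_H=0$, we have $\sum_jh_j^*[G,h_j]\omega_H=-N\Phi$. Thus (\ref{cs}), with $F=G$ and $\Phi'=\omega_H$, and (\ref{J}) yield
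$$
\la\Phi,N\Phi\ra^2\leq I\la\Phi,J\Phi\ra\leq 2I\la\Phi,N\Phi\ra .
$$
Consequently,
\begin{equation}
\la\Phi,N\Phi\ra=\la\Phi,N'\Phi\ra\leq 2I,\qquad \la\Phi,J\Phi\ra\leq 4I.
\label{initial}
\end{equation}
In degree $r$, the kernel of $N$ is spanned by $\omega_H$ and its other eigenvalues are at least $1$. Hence $\la\Phi,N\Phi\ra\geq\|\Phi\|^2-|\la\omega_H,\Phi\ra|^2=\Var\,G$, which proves (\ref{var}).

To construct the curve, we restore the missing factors $v_k$, $k\leq r$, each at rate one. On operators $T$, define
$$
\Lop T:=\sum_jh_j^*Th_j-\frac12(NT+TN).
$$
Each of the two terms generates a semigroup that preserves positive operators. By the Lie product formula so does $\Lop$, and $\Lop 1=0$. Therefore, for $\theta\geq 0$,
$$
\rho_\theta(T):=\la\Phi,e^{\theta\Lop}(T)\Phi\ra
$$
is a state, that is, a convex combination of functionals $T\mapsto\la\Theta,T\Theta\ra$ with $\|\Theta\|=1$. It satisfies $\frac{d}{d\theta}\rho_\theta(T)=\rho_\theta(\Lop T)$.

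For self-adjoint $T$, the operator $\Lop T$ is the self-adjoint part of $\sum_jh_j^*[T,h_j]$. We have $[h_i^*h_i,h_j]=-K_{ij}h_i$, so by (\ref{repr})
$$
\sum_jh_j^*[h_i^*h_i,h_j]=-h_i^*h_i .
$$
Since $g_ig_i^*$ commutes with all $h_j$ and $h_j^*$, it follows that
\begin{equation}
\Lop N=-N,\qquad \Lop J=-J,\qquad \Lop N'=0.
\label{eigen}
\end{equation}
Apply (\ref{cs}), with both vectors equal to $\Theta$, to each $\Theta$ in the convex combination representing $\rho_\theta$. The Cauchy--Schwarz inequality, (\ref{eigen}) and (\ref{initial}) give
$$
|\rho_\theta(\Lop F)|\leq\sqrt{\rho_\theta(J)\rho_\theta(\Gamma F)}
\leq 2e^{-\theta/2}\sqrt{I\rho_\theta(\Gamma F)}.
$$
Define probability measures by $\nu_tF:=\rho_\theta(F)$, where $t=1-e^{-\theta/2}$. Then $\nu_0=G^2P$ and, as $d\theta/dt=2e^{\theta/2}$, we obtain (\ref{speed}).

Finally, let $\rho$ be any limit point of $\rho_\theta$ as $\theta\to\infty$. By (\ref{eigen}) and (\ref{initial}), $\rho(N)=0$ and $\rho(N')\leq 2I$. The first relation shows that $\rho$ is a mixture of unit vectors annihilated by every $h_i$, and the Statement applies to these vectors. If $DF\leq b$, the function $b|x|-F(x)$ is increasing. Using (\ref{number}), we get
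$$
b\bigl(r+\rho(N')\bigr)-\rho(F)\geq br-\Ex F .
$$
Thus $\rho(F)\leq\Ex F+2bI$, which is (\ref{end}).
\qed

\section{The proof of Theorem 1}

Lemma 1 bounds a transport cost by the information $I$, in the spirit of Otto and Villani \cite{OV}. To pass to exponential integrals we use infimum convolutions with a moving parameter, following the arguments of \cite{BGL} and \cite{GLWW} for diffusions.

We will apply the lemma to exponential densities. Suppose that $DF\leq b$ with $b\geq0$, let $\lambda>0$, and take $G=e^{\lambda F/2}/(\Ex e^{\lambda F})^{1/2}$. Then $D_iG=G\,(e^{\lambda D_iF/2}-1)$. The function $(e^{\lambda u/2}-1)/u$ is positive and increasing on $\Reals$, so
\begin{equation}
I\leq w_b^2\,\nu_0\Gamma F,\quad\mbox{where}\quad
w_b:=\frac{e^{\lambda b/2}-1}{b},\quad w_0:=\frac{\lambda}{2}.
\label{tilt}
\end{equation}

It is enough to consider $L=2.2$. Put $b:=1/L$. For $f\in[0,b]^E$ write $f(x):=\sum_{i\in x}f_i$, and for $s\in\Reals$ define
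$$
Y_s(x):=\min_{f\in[0,b]^E}\Bigl(f(x)-\min_{y\in A}f(y)+s\,\mu f^2\Bigr).
$$
Clearly $Y_0\geq 0$ on $A$. Substituting $u=Lf_i$ in (\ref{psi}), we see that
$$
\frac1L m(\nu,x)=\max_f\Bigl(\int f(y)\,d\nu(y)-L\mu f^2\Bigr),
$$
where the maximum is over those $f\in[0,b]^E$ that vanish on $x$. The expression is linear in $\nu$ and concave in $f$, so the minimax theorem gives
\begin{equation}
\frac1L m(A,x)\leq -Y_L(x).
\label{dual}
\end{equation}

Each function $s\mapsto Y_s(x)$ is concave and Lipschitz. Outside a countable set of $s$ all of them are differentiable, and then $Y_s'(x)=\mu f^2$ for any minimizer $f$ at $(s,x)$. The same minimizer satisfies $0\leq D_iY_s(x)\leq f_i$. Hence
\begin{equation}
0\leq DY_s\leq b\ \mbox{ for all }s,\qquad \Gamma Y_s\leq Y_s'\ \mbox{ for almost all }s.
\label{hj}
\end{equation}

Let $a:=1.2$. We claim that, for any $G$ as in Lemma 1 and any $\tau>0$,
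\begin{equation}
\nu_0Y_{a-\tau}\leq\Ex Y_a+\Bigl(\frac4\tau+2b\Bigr)I,\qquad
\nu_0Y_{a+\tau}\geq\Ex Y_a-\frac{4I}{\tau}.
\label{transport}
\end{equation}
Let $s(t)=a-\tau(1-t)$. The function $t\mapsto\nu_tY_{s(t)}$ is locally Lipschitz on $[0,1)$. By (\ref{speed}) and (\ref{hj}), for almost all $t$ its derivative is at least
$$
\tau\,\nu_tY'_{s(t)}-4\sqrt{I\,\nu_tY'_{s(t)}}\geq-\frac{4I}{\tau}.
$$
By (\ref{end}), its upper limit as $t\to1$ is at most $\Ex Y_a+2bI$. This proves the first inequality. For the second, apply the same argument to $-Y_{a+\tau(1-t)}$, using $D(-Y_a)\leq 0$ in (\ref{end}).

Consider first $\Lambda(\lambda):=\log\Ex\exp(-\lambda Y_{a+\lambda})$, a Lipschitz function on $[0,1]$. For a given $\lambda$, take $G^2$ proportional to $\exp(-\lambda Y_{a+\lambda})$ and put $V:=\nu_0Y'_{a+\lambda}$. For almost all $\lambda$, (\ref{tilt}) and (\ref{hj}) give $I\leq\lambda^2V/4$, and (\ref{transport}) gives
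$$
\Lambda'(\lambda)=-\nu_0Y_{a+\lambda}-\lambda V
\leq-\Ex Y_a+\frac{4I}{\lambda}-\lambda V\leq-\Ex Y_a .
$$
Since $\Lambda(0)=0$ and $a+1=L$,
\begin{equation}
\Ex e^{-Y_L}\leq e^{-\Ex Y_a}.
\label{lower}
\end{equation}

Next let $\tau=\tau(\lambda):=\lambda+\lambda^2/5$ and $\Lambda(\lambda):=\log\Ex\exp(\lambda Y_{a-\tau})$. Take $G^2$ proportional to $\exp(\lambda Y_{a-\tau})$ and put $V:=\nu_0Y'_{a-\tau}$. This time $I\leq w_b^2V$, and for almost all $\lambda$
$$
\Lambda'(\lambda)=\nu_0Y_{a-\tau}-\lambda\tau'V
\leq\Ex Y_a+\Bigl[\Bigl(\frac4\tau+2b\Bigr)w_b^2-\lambda\tau'\Bigr]V .
$$
The bracket is nonpositive if and only if
\begin{equation}
\Bigl(1+\frac{b\tau}{2}\Bigr)\Bigl(\frac{2w_b}{\lambda}\Bigr)^2
\leq\frac{\tau\tau'}{\lambda}=1+0.6\lambda+0.08\lambda^2 .
\label{numeric}
\end{equation}
For $0<\lambda\leq1$ we have $b\tau/2\leq 3\lambda/11\leq0.28\lambda$. The function $(2w_b/\lambda)^2$ is a power series in $\lambda$ with positive coefficients and constant term $1$. Its value at $\lambda=1$ is $\bigl(\frac{22}{5}(e^{5/22}-1)\bigr)^2=1.260\ldots$, so it is at most $1+0.28\lambda$. As $(1+0.28\lambda)^2=1+0.56\lambda+0.0784\lambda^2$, inequality (\ref{numeric}) holds. Since $\tau(1)=a$, we conclude that
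\begin{equation}
P(A)\leq\Ex e^{Y_0}\leq e^{\Ex Y_a}.
\label{upper}
\end{equation}
The product of (\ref{lower}) and (\ref{upper}), together with (\ref{dual}), gives (\ref{main}).
\qed

\section{Concentration inequalities for determinantal processes}

In this section the ground space $\Omega$ is any locally compact Polish space with a Radon measure. The kernel $K$ is a self-adjoint trace class operator on $L^2(\Omega)$ with $0\leq K\leq1$. This includes the sine and Ginibre processes observed in a bounded window. Let $P$ be the law of the determinantal process $x$ with kernel $K$ (see \cite[Section 3]{Ly2}), viewed as a finite counting measure, and let $\mu$ be its intensity. For a measurable real function $F$ of a finite counting measure, put
$$
D_uF(x):=F(x+\delta_u)-F(x),\qquad \Gamma F(x):=\int\bigl(D_uF(x)\bigr)^2d\mu(u).
$$
When $\Omega$ is finite and $F$ depends only on the support of $x$, this agrees with the notation of Section 1.

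\begin{theorem}
Every $F$ with $\Ex\,\Gamma F<\infty$ is square integrable, and
\begin{equation}
\Var\,F\leq2\,\Ex\,\Gamma F.
\label{poincare}
\end{equation}
If $DF\leq b$ and $\Gamma F\leq\sigma^2$ everywhere, with $b\geq0$, then for all $\lambda\geq0$
\begin{equation}
\log\Ex e^{\lambda(F-\Ex F)}\leq2\sigma^2\,\frac{e^{\lambda b}-1-\lambda b}{b^2},
\label{bennett}
\end{equation}
where the right side is read as $\sigma^2\lambda^2$ if $b=0$.
\end{theorem}

For a Poisson process of intensity $\mu$, both inequalities hold without the factor $2$; see Wu \cite{Wu}.

\medskip
\noindent
{\it Proof.} In the finite setting of Section 1, (\ref{poincare}) follows from (\ref{var}) by homogeneity. Let $\Lambda(\lambda):=\log\Ex e^{\lambda(F-\Ex F)}$ and take $G$ as in (\ref{tilt}), so that $I\leq w_b^2\sigma^2$. By (\ref{speed}) and (\ref{end}),
$$
\Lambda'(\lambda)=\nu_0F-\Ex F\leq4\sigma\sqrt I+2bI
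\leq2\sigma^2w_b(2+bw_b)=2\sigma^2\,\frac{e^{\lambda b}-1}{b}.
$$
Integration gives (\ref{bennett}).

To pass to general $\Omega$ we use Goldman's transference argument (see \cite{Ly2}). Suppose first that $F=\phi(x(B_1),\ldots,x(B_k))$, where $\phi$ is bounded and $(B_l)$ is a Borel partition of $\Omega$. The counts have the generating function
\begin{equation}
\Ex\prod_lz_l^{x(B_l)}=\det\Bigl(1+\sum_l(z_l-1)1_{B_l}K\Bigr).
\label{gen}
\end{equation}
If $K$ has finite rank, let $E_l$ be an orthonormal basis of $1_{B_l}\,\mathrm{range}\,K$, and let $E$ be the union of the $E_l$. The span of $E$ contains the range of $K$ and is invariant under multiplication by each $1_{B_l}$. The matrix of $K$ in this basis therefore defines a determinantal subset $y\subseteq E$ whose counts $|y\cap E_l|$ have the generating function (\ref{gen}). In particular, $\sum_{i\in E_l}p_i=\mu(B_l)$. The finite case, applied to $\phi(|y\cap E_1|,\ldots,|y\cap E_k|)$, proves the theorem for $F$. A general $K$ is the limit in trace norm of its finite rank spectral truncations. Their intensities are at most $\mu$, and the laws of their counts converge by (\ref{gen}), so both inequalities pass to the limit.

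Now let $F$ be any bounded measurable function. Take a sequence of finer and finer finite partitions $\pi$ generating the Borel sets. Let $F_\pi(x)$ be the mean of $F$ after each point of $x$ has been resampled independently from $\mu$ conditioned on its cell, points in null cells being discarded. Then $F_\pi$ depends only on the counts, and by Jensen's inequality it inherits the bounds $DF\leq b$ and $\Gamma F\leq\sigma^2$. By martingale convergence, $F_\pi\to F$ on $\mu^n$-almost all configurations of $n$ points, for every $n$. By Hadamard's inequality, the $n$-point correlation measure of $P$ is at most $\mu^n$. Hence $F_\pi\to F$ almost surely, and $D_uF_\pi(x)\to D_uF(x)$ almost everywhere for $P\otimes\mu$. Bounded convergence proves the theorem for $F$.

Finally, truncation of $F$ at $\pm M$ preserves $DF\leq b$ and does not increase $\Gamma F$. Write the variance as half the mean square difference of two independent copies and let $M\to\infty$. Fatou's lemma gives square integrability and (\ref{poincare}). The means then converge, and Fatou's lemma gives (\ref{bennett}) as well.
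\qed

\noindent
{\it Remark.} The factor $2$ is optimal in both inequalities. Let $E$ consist of $n$ pairs, and let $P$ choose one element of each pair, uniformly and independently. Let $S(x)$ be the number of first elements in $x$ minus the number of second elements. With $k=\lceil n^{2/3}\rceil$, put
$$
R(x):=(|x|-n+k)_+,\qquad F:=\max\bigl(-R,\min(S,R)\bigr).
$$
Then $|D_iF|\leq1$, and $D_iF(x)=0$ when $|x|<n-k$. Every other set $x$ misses at most $n+k$ sites, so $\Gamma F\leq\sigma^2:=(n+k)/2$ everywhere. Under $P$, the variable $F$ is a sum of $n$ independent signs truncated at $\pm k$, so $\Var\,F/\sigma^2\to2$. This settles (\ref{poincare}), and expansion at $\lambda=0$ settles (\ref{bennett}).

\medskip
We can now extend the concentration inequality of \cite[Theorem 2 of the arXiv version]{Pa} to determinantal samples. Let $\mathcal F$ be a countable family of measurable functions from $\Omega$ to $[0,1]$, and put
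$$
Z(x):=\sup_{f\in\mathcal F}\Bigl(\mu f-\sum_{u\in x}f(u)\Bigr),\qquad
\sigma^2:=\sup_{f\in\mathcal F}\mu f^2 .
$$

\begin{corollary}
We have $\Var\,Z\leq2\sigma^2$ and, for all $t>0$,
$$
P\bigl(Z>\Ex Z+2\sigma\sqrt t\,\bigr)\leq e^{-t},\qquad
P\bigl(Z<\Ex Z-2\sigma\sqrt t-t/3\bigr)\leq e^{-t}.
$$
\end{corollary}

\noindent
{\it Proof.} If $\mathcal F$ is finite and $f$ attains the supremum at $x$, then $-f(u)\leq D_uZ(x)\leq0$. Hence $-1\leq DZ\leq0$ and $\Gamma Z\leq\sigma^2$. These bounds pass to countable families, the second by Fatou's lemma. Apply Theorem 2 to $Z$ with $b=0$ and to $-Z$ with $b=1$. The logarithms of the Laplace transforms are at most $\sigma^2\lambda^2$ and, for $\lambda<3$, at most $\sigma^2\lambda^2/(1-\lambda/3)$, respectively. Chernoff's bound finishes the proof.
\qed

As in \cite{Pa}, the deviations involve neither the size of $Z$ nor the complexity of $\mathcal F$. For example, take any countable family of sets of area $s$ in a bounded region of the plane. The least number of Ginibre points in one of these sets has variance at most $2s/\pi$, however large the region.

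Inequality (\ref{poincare}) also gives a sharp spectral gap. Let $E$ be finite and let $K$ be a projection of rank $r\geq1$. From a set $x$ with $P(x)>0$, choose a site $i$ with probability $p_i/r$. If $i\in x$, stay at $x$. Otherwise form $z=x\cup\{i\}$ and delete one element $j\in z$, chosen with probability proportional to $p_jP(z\setminus\{j\})$.

\begin{corollary}
This Markov chain is reversible for $P$, and its spectral gap is at least $1/(2r)$.
\end{corollary}

\noindent
{\it Proof.} For $|z|=r+1$, put $W_{z,j}:=p_jP(z\setminus\{j\})$ and $W_z:=\sum_{j\in z}W_{z,j}$. We may ignore the sets with $W_z=0$. Under $P$, the probability of a step from $z\setminus\{i\}$ to $z\setminus\{j\}$, $j\neq i$, is $W_{z,i}W_{z,j}/(rW_z)$, which is symmetric in $i$ and $j$. Extend a function $F$ on sets of size $r$ by $F(z):=\sum_jW_{z,j}F(z\setminus\{j\})/W_z$, and arbitrarily elsewhere. The Dirichlet form of the chain is then
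$$
\frac1r\sum_z\sum_{j\in z}W_{z,j}\bigl(F(z)-F(z\setminus\{j\})\bigr)^2
=\frac1r\,\Ex\,\Gamma F\geq\frac{1}{2r}\Var\,F.
$$
\qed

The bound is attained by $r$ independent pairs. For the uniform spanning tree of a graph on $n$ vertices, the chain adds an edge and then deletes an edge of the resulting cycle, both with probability proportional to effective resistance. Its relaxation time is at most $2(n-1)$, whatever the number of edges. Anari, Liu and Vuong \cite{ALV} bound the mixing time of walks of this kind, for all strongly Rayleigh measures with balanced marginals, by $r$ times a power of $\log|E|$. Corollary 2 removes the logarithms from the resulting bound on the relaxation time for projection kernels.

\medskip
\noindent
{\it Remark.} Earlier Lipschitz concentration bounds for determinantal measures use the numbers $\alpha_i=\sup_x|D_iF(x)|$. For a process with $r$ points, the variance factor of Pemantle and Peres \cite{PP} is of order $r\max_i\alpha_i^2$. Those of Adamczak and Polaczyk \cite{AP} are of order the sum of the $r$ largest $\alpha_i^2$, or $\log(er)\sum_ip_i\alpha_i^2$. In Theorem 2 the supremum over $x$ stands outside the sum over sites. This matters for functionals such as $Z$, which react only to points added in a small region that moves with the configuration: all $\alpha_i$ can equal $1$ while $\sigma^2$ stays bounded. The modified log-Sobolev inequalities of \cite{CGM,HS} involve exchange rates that depend on the configuration, rather than the intensity. For a single linear statistic, Breuer and Duits \cite{BD} obtain concentration with the true variance, which can be much smaller than $\sigma^2$.

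The results of \cite{PP,AP,CGM,HS} cover strongly Rayleigh measures that are not determinantal, and our proof does not extend to those. We also do not know the best $L$ in Theorem 1. Finally, $m(A,x)$ charges only the added points. Theorem 1 for the kernel $1-K$ controls the removed points, but we do not obtain one measure $\nu$ that controls both, as the convex distance inequality on $\{0,1\}^E$ would require.

\end{document}
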